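# THE WEAKEST FIRST-ORDER CONSTRAINT QUALIFICATION FOR CONVEX CONSTRAINT SETS IN BANACH SPACE, WITHOUT CONTINUOUS DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, let $A\subseteq X$, and let $K\subseteq Y$ be convex. We consider the problem

$$\text{Maximize }\{f(x)\mid g(x)\in K,\ x\in A\}.\tag{1.1}$$

After translations, the feasible point under study is $0$ and $g(0)=0$. Write $T=g'(0)$. For differentiable¹ $f$ and $g$, the main theorem of Varaiya [1, Theorem 4.1] provides at a solution a multiplier $y^*$ such that

$$y^*\in-LP(K),\qquad f'(0)+y^*T\in LP(A),\tag{1.2}$$

where $LP$ denotes the local polar at $0$. It assumes a weak constraint qualification, a sum rule for local polars, and closedness of $LP(K)T$. The first two hypotheses concern the set $g^{-1}(K)$, which is usually unknown. So do the refinements of Guignard [2] and Gould and Tolle [3].

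A *first-order* qualification is one that involves only $A$, $K$ and $T$. The standard one is due to Robinson [4] and Zowe and Kurcyusz [5]:

**(R)** $\operatorname{cone}(TA-K)=Y$.

Their theorems, like the sequential qualifications of Börgens et al. [6], need more regularity of $g$ than Varaiya assumes. For finitely many constraints, Halkin [7] dispensed with continuity of the derivative; see also [8, 9]. Recent rules for Banach-valued equations, such as [10], retain it. Hurwicz and Richter [11] asked for the weakest first-order qualification, and found minimal ones for finitely many constraints in $R^n$.

We answer this question in arbitrary Banach spaces. Two further conditions enter:

**(F)** The closed linear span $E$ of $K$ has finite codimension, and $K$ has an interior point relative to $E$.

**(V)** $LP(A)+LP(K)T=X^*$.

Condition (V) is the vacuous case, in which (1.2) is solvable whether or not $0$ is optimal.

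Let $A$ and $K$ be convex, not necessarily closed. We prove that the multiplier rule holds for all continuous $g$ with derivative $T$ at $0$ **if and only if (V) holds, or both (R) and (F) hold** (Theorem 4.1). For closed $K$ the criterion is unchanged when $g$ must be differentiable everywhere, as in [1], under a restriction that covers all separable and all reflexive $Y$. For closed $K$ in a Hilbert space, it is unchanged even when $g$ must also be Lipschitz.

Thus for the inequality $g(x)\ge0$ in $L^2(0,1)$ no first-order condition, not even surjectivity of $T$, can replace Varaiya's hypotheses outside the vacuous case.

For closed convex $A$ and $K$ we then obtain multipliers without (F), when $g$ is a strictly differentiable map plus a continuous remainder that is compact modulo $K$ (Theorem 4.2). This condition is shown to be exact for product constraints, for equality constraints, and for inequalities in $L^p(0,1)$ with remainder in $L^q(0,1)$. In the last case it requires $q=\infty$.

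The sufficiency half of Theorem 4.1 follows Halkin's method. A failure for equations in infinite dimensions is to be expected from Klee's fixed-point-free maps [12]. The contributions here are the necessity of the criterion for each individual triple $(A,K,T)$, with differentiable and Lipschitz counterexamples in the cases stated, and Theorem 4.2.

Sec. II constructs small displacements that avoid a convex set. Sec. III determines what the first-order data say about the feasible set. Sec. IV contains the main results.

## II. PRELIMINARY RESULTS

Throughout, $0\in A$, $K$ is convex, $0\in K$, and $T:X\to Y$ is bounded and linear. We write $B_X$ for the closed unit ball of $X$, and $\operatorname{cone}S=\bigcup_{\lambda\ge0}\lambda S$. The letter $J$ denotes a bounded linear operator from a Banach space $Z$ into $Y$, and $I$ denotes the identity of $Y$.

**Def. 2.1** (see [1]) For a set $S\ni0$, the *local cone* $LC(S)$ consists of the limits of sequences $\lambda_nx_n$ with $\lambda_n\ge0$, $x_n\in S$ and $x_n\to0$. The *local polar* $LP(S)$ consists of the continuous linear functionals that are nonpositive on $LC(S)$.

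For convex $S$, these are the functionals that are nonpositive on $S$. If $f$ is differentiable at $0$ and has a local maximum over $S$ there, then $f'(0)\in LP(S)$ [1, Theorem 2.1].

**Def. 2.2** An *avoiding map* for $(K,J)$ is a continuous map $h:Y\times(0,\infty)\to Z$ such that, for some constant $c$ and all $(y,\varepsilon)$,

$$\|h(y,\varepsilon)\|\le c\varepsilon,\qquad y+Jh(y,\varepsilon)\notin K.$$

The first lemma is part of the characterization of compactly epi-Lipschitzian convex sets in [13]. We include its proof.

**Lemma 2.1** If $\overline K+C$ has an interior point for some compact set $C$, then $\overline K$ satisfies (F).

**Proof** The image of $C$ in $Y/E$ is compact and has an interior point, so $E$ has finite codimension. Projecting onto $E$ and translating, we find $\delta>0$ and a compact $C'\subseteq E$ with $2\delta B_E\subseteq\overline K+C'$.

The subspace $\operatorname{cone}K-\operatorname{cone}K$ is dense in $E$, so it contains a finite set $F$ with $C'\subseteq F+\delta B_E$. There are $k\in\operatorname{cone}K$ and $n\ge1$ with $F+k\subseteq nK$. Hence

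$$k+2\delta B_E\subseteq(n+1)\overline K+\delta B_E.$$

Comparing support functions gives $k+\delta B_E\subseteq(n+1)\overline K$. Q.E.D.

The next proof is a general position argument of the kind used for homotopy negligible sets [14].

**Lemma 2.2** If $K$ fails (F), then $(K,I)$ has an avoiding map.

**Proof** Choose a locally finite continuous partition of unity $(\lambda_i)$ on $Y\times(0,\infty)$, and numbers $\delta_i>0$, such that on $U_i=\{\lambda_i>0\}$ we have $\varepsilon>2\delta_i$ and $y$ varies by at most $\delta_i$. For each nonempty finite set $\sigma$ of indices put

$$U_\sigma=\bigcap_{i\in\sigma}U_i,\qquad 
\mu_\sigma=\frac{\big(\min_{i\in\sigma}\lambda_i-\max_{j\notin\sigma}\lambda_j\big)^+}{\max_j\lambda_j},$$

where an empty maximum is $0$.

At a given point, the sets $\sigma$ with $\mu_\sigma>0$ are the nonempty sets $\{i\mid\lambda_i\ge t\}$, $t>0$. They form a chain, and their weights add up to $1$. So $(\mu_\sigma)$ is a locally finite continuous partition of unity, and $\mu_\sigma$ vanishes outside $U_\sigma$.

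Whenever $U_\sigma\ne\emptyset$, pick $(y_\sigma,\varepsilon_\sigma)\in U_\sigma$. We shall choose $w_\sigma\in Y$ with $\|w_\sigma-y_\sigma\|<\min_{i\in\sigma}\delta_i$, and put $H=\sum_\sigma\mu_\sigma w_\sigma$. Then $H$ is continuous and $\|H(y,\varepsilon)-y\|\le\varepsilon$. If $H$ omits $K$, then $h(y,\varepsilon)=H(y,\varepsilon)-y$ is an avoiding map.

*Case 1: $\overline K$ fails (F).* For a finite-dimensional subspace $L$, the set $\operatorname{cone}K+L$ lies in the union of the closed sets $n(\overline K+B_L)$. By Lemma 2.1 and Baire's theorem its complement is dense. By induction on the size of $\sigma$ we can therefore choose

$$w_\sigma\notin\operatorname{cone}K+\operatorname{span}\{w_\tau\mid\emptyset\ne\tau\subsetneq\sigma\}.\tag{2.1}$$

If a value of $H$ belonged to $K$, the largest $\sigma$ with positive weight at that point would violate (2.1).

*Case 2: $\overline K$ satisfies (F).* Write $Y=E\oplus L$ with $L$ finite-dimensional. Since $K$ has no interior in $E$, there is $p\in\operatorname{int}_E\overline K$ with $p\notin K$. The set

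$$D=\{p+\lambda(p-k)\mid\lambda>0,\ k\in K\}+L$$

is convex and dense in $Y$. It is disjoint from $K$: a point of $D\cap K$ would have zero component in $L$, and $p+\lambda(p-k)\in K$ implies $p\in K$. Choose every $w_\sigma$ in $D$. Q.E.D.

Smooth partitions of unity need not exist, even on a separable space. To obtain smooth avoiding maps we use a sequence of functionals.

**Def. 2.3** A *null sequence for $K$* is a sequence $y_n^*\in Y^*$ that converges weak\* to $0$ and satisfies $\sigma_n:=\sup_Ky_n^*\to0$.

**Def. 2.4** The set $K$ satisfies **(S)** if it is closed and at least one of the following holds:

1. $Y$ is weakly compactly generated.
2. $E$ has infinite codimension.
3. $\operatorname{cone}(K-k_0)$ is dense in $E$ for some $k_0\in K$.

**Remark 2.1** Condition (S) holds for every closed convex $K$ in a separable or reflexive space. In an arbitrary $Y$ it holds for closed subspaces, by 3. It also holds for separable closed convex sets, since either 2 holds or $Y$ is separable.

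The next lemma is of a known type; compare the work of Fabian and Mordukhovich [15] on sequential normal compactness.

**Lemma 2.3** If $K$ satisfies (S) and fails (F), there is a null sequence for $K$ with $\|y_n^*\|=1$.

**Proof** Suppose 1 holds. Let $F\subseteq Y$ be finite and nonempty, and let $\delta>0$. By Lemma 2.1, the closed convex set $K+\operatorname{conv}(F\cup-F)$ omits a point of $\delta B_Y$. Separation gives a unit functional $y^*$ with $\sup_Ky^*\le\delta$ and $|y^*|\le\delta$ on $F$. Thus $(0,0)$ is in the closure of

$$\{(y^*,\sup\nolimits_Ky^*)\mid\|y^*\|=1,\ \sup\nolimits_Ky^*\le1\}$$

in $(B_{Y^*},w^*)\times[0,1]$. By [16], this product is homeomorphic to a weakly compact subset of a Banach space. In such a set every closure point of a subset is the limit of a sequence from that subset.

Suppose 2 holds. By the Josefson–Nissenzweig theorem [17, Ch. XII], the infinite-dimensional space $Y/E$ has a weak\* null sequence of unit functionals. As functionals on $Y$, they vanish on $K$.

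Suppose 3 holds and 2 does not. Then $K$ has no interior in $E$, so there are $p_n\in E\setminus K$ with $p_n\to k_0$. Separation gives unit functionals $e_n^*\in E^*$ with

$$e_n^*(k-k_0)\le\|p_n-k_0\|\quad\text{for all }k\in K.$$

Hence $\limsup e_n^*(y)\le0$ on $\operatorname{cone}(K-k_0)$, and by density on all of $E$. So $e_n^*\to0$ weak\*, and $\sup_Ke_n^*\to0$. Compose with a bounded projection onto $E$ and normalize. Q.E.D.

We now compose a bounded path with an unbounded smooth function, a device that goes back to Bessaga [18].

**Lemma 2.4** If some null sequence for $K$ has $\inf_n\|y_n^*J\|>0$, then $(K,J)$ has a $C^\infty$ avoiding map.

**Proof** Normalize so that $\|y_n^*J\|=1$, and choose $b_n\in2B_Z$ with $y_n^*(Jb_n)=1$. After passing to a subsequence, $|y_{n+1}^*(Jb_n)|\le1/8$. The vectors $z_n=5b_n+2b_{n+1}$ satisfy

$$\|z_n\|\le14,\qquad y_n^*(Jz_n)\ge1,\qquad y_{n+1}^*(Jz_n)\ge1.$$

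Let $\gamma:R\to14B_Z$ be a $C^\infty$ path that maps $[n,n+1]$ into the segment $[z_n,z_{n+1}]$ for each $n\ge1$. Then

$$y_n^*(J\gamma(t))\ge1\quad\text{for }n\ge2,\ n-1\le t\le n.\tag{2.2}$$

Take a $C^\infty$ function $\psi\ge0$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Define

$$a_n=\frac{y_n^*(y)-\sigma_n}{\varepsilon},\qquad 
\nu=1+\sum_{n\ge1}n\,\psi(a_n),\qquad 
h(y,\varepsilon)=\varepsilon\gamma(\nu).$$

The sequence $y_n^*$ is bounded and weak\* null, and $\sigma_n\to0$. So each point has a neighborhood on which $|a_n|\le\frac12$ for all large $n$. The sum is therefore locally finite, and $h$ is $C^\infty$.

Fix $(y,\varepsilon)$ and put $n=\lfloor\nu\rfloor+1$. Then $|a_n|<1$, since otherwise $\nu\ge1+n$. By (2.2),

$$y_n^*\big(y+Jh(y,\varepsilon)\big)\ge\sigma_n+\varepsilon(a_n+1)>\sigma_n.$$

Hence $y+Jh(y,\varepsilon)\notin K$. Q.E.D.

**Lemma 2.5** If $Y$ is a Hilbert space and $K$ is closed and fails (F), then $(K,I)$ has an avoiding map that is $C^\infty$ and Lipschitz.

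**Proof** Take the sequence of Lemma 2.3 and identify it with a weakly null sequence of unit vectors $y_n$. Pass to a subsequence with $\sigma_n\le4^{-n}$ and $\sum_{m,n:\,m\ne n}|\langle y_m,y_n\rangle|\le\frac12$. Its Gram matrix is bounded and invertible on $\ell^2$. So $Uy=(\langle y_n,y\rangle)_n$ defines a bounded operator $Y\to\ell^2$ with the bounded right inverse $V=U^*(UU^*)^{-1}$.

Let $\theta:R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $u\in\ell^2$ and $\varepsilon>0$, define $d(u,\varepsilon)\in\ell^2$ by

$$d_n=\theta(t_n/\varepsilon^2)\,(\varepsilon2^{-n}-u_n),\qquad t_n=\sum_{j\ge n}u_j^2.$$

Locally, all but finitely many of the cutoff factors equal $1$. Hence $d$ is $C^\infty$.

At a given point, only the indices with $t_n\le\varepsilon^2$ contribute to $d$ or its derivative. Over these indices, the vector $(\varepsilon2^{-n}-u_n)$ has norm at most $2\varepsilon$, and each cutoff factor has derivative of norm at most $4\|\theta'\|_\infty/\varepsilon$. Therefore

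$$\|d\|\le2\varepsilon,\qquad\|d'\|\le8\|\theta'\|_\infty+2.$$

Put $h(y,\varepsilon)=Vd(Uy,\varepsilon)$. For large $n$ we have $\langle y_n,y+h(y,\varepsilon)\rangle=\varepsilon2^{-n}>\sigma_n$, so $y+h(y,\varepsilon)\notin K$. Q.E.D.

## III. CONSTRAINT QUALIFICATION

**Def. 3.1** The class $\mathcal G$ consists of the continuous maps $g:X\to Y$ that are differentiable at $0$, with $g(0)=0$ and $g'(0)=T$. Its subclass $\mathcal G_J$ consists of the maps

$$g=g_0+J\circ r,$$

where $g_0\in\mathcal G$ is strictly differentiable² at $0$, and $r:X\to Z$ is continuous with $\|r(x)\|=o(\|x\|)$.

Thus $\mathcal G_I=\mathcal G$, while $J=0$ gives the strictly differentiable members of $\mathcal G$.

**Def. 3.2** The *multiplier rule holds* for a subclass of $\mathcal G$ if (1.2) has a solution $y^*$ whenever $g$ belongs to the subclass, $f$ is differentiable at $0$, and $0$ is a local solution of (1.1).

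Put $M=LP(A)+LP(K)T$. Solvability of (1.2) means that $f'(0)\in M$.

**Def. 3.3** The pair $(K,J)$ satisfies **(C)** if $J(B_Z)\subseteq cK+C$ for some $c>0$ and some compact $C\subseteq Y$.

This condition is related to the partial compact epi-Lipschitz property of Jourani and Thibault [19].

We use two standard facts. First, if $A$ and $K$ are closed and convex and (R) holds, the open mapping theorem for closed convex relations [20] gives

$$0\in\operatorname{int}\big(T(A\cap B_X)-(K\cap B_Y)\big).\tag{3.1}$$

Second, a set-valued map between Banach spaces with closed convex graph and bounded range has a continuous selection on the interior of its domain. Indeed, convexity and boundedness make it lower semicontinuous there, so Michael's selection theorem [21] applies.

**Lemma 3.1** Let $A$ be convex and let (R) hold. Suppose that (F) holds, or that $A$ and $K$ are closed. Then every $x^*\in X^*$ that is nonpositive on $A\cap T^{-1}K$ belongs to $M$.

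**Proof** Define

$$p(y)=\inf\{-x^*(a)\mid a\in\operatorname{cone}A,\ Ta+y\in\operatorname{cone}K\}.$$

By (R) the set is nonempty, and by hypothesis $p(0)=0$. If $a$ is admissible for $y$ and $a'$ for $-y$, then $-x^*(a)\ge x^*(a')$. So $p$ is finite, and it is sublinear. The Hahn–Banach theorem gives a linear functional $\ell\le p$, whence

$$\ell(k-Ta)\le-x^*(a)\quad\text{for all }a\in A,\ k\in K.$$

Thus $\ell\le0$ on $K$ and $x^*-\ell T\le0$ on $A$.

It remains to see that $\ell$ is continuous. Under (F), it is bounded above on a nonempty open subset of $E$, and $E$ has finite codimension. In the closed case, it is bounded above near $0$ by (3.1). Hence $x^*=(x^*-\ell T)+\ell T\in M$. Q.E.D.

**Theorem 3.1** Let $A$ be convex and let (R) hold. Then

$$LP(A\cap g^{-1}K)=M\tag{3.2}$$

in each of the following cases:

(a) (F) holds and $g\in\mathcal G$.

(b) $A$ and $K$ are closed, (C) holds, and $g\in\mathcal G_J$.

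**Proof** Put $\Phi=A\cap g^{-1}K$. If $u\in LC(\Phi)$, then $u\in LC(A)$ and $Tu\in LC(K)$. Hence $M\subseteq LP(\Phi)$. By Lemma 3.1, it suffices to show that $A\cap T^{-1}K$ lies in the closure of $LC(\Phi)$.

(a) Write $Y=E\oplus L$, and let $Q$ be the projection onto $L$ along $E$. Take $k_0\in\operatorname{int}_EK$. By (R), $k_0=\lambda(Ta-k)$ for some $\lambda>0$, $a\in A$ and $k\in K$. Then $u_0=\lambda a/(1+\lambda)$ lies in $A$, and $Tu_0\in\operatorname{int}_EK$. Taking convex combinations with $u_0$, we need only prove that $u\in LC(\Phi)$ when $u\in A$ and $Tu\in\operatorname{int}_EK$.

Condition (R) gives $QT(\operatorname{cone}A)=L$. For a basis $(e_j)$ of $L$, choose $a_j^\pm\in\operatorname{cone}A$ with $QTa_j^\pm=\pm e_j$, and set

$$\xi\Big(\sum_jl_je_j\Big)=\sum_j(l_j^+a_j^++l_j^-a_j^-),\tag{3.3}$$

where $l_j^\pm$ are the positive and negative parts of $l_j$. Then $\xi$ is continuous, $QT\xi(l)=l$, and $\xi(\rho B_L)\subseteq A$ for some $\rho>0$.

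For $0<t\le\frac12$ and $l\in\rho B_L$, the point $x(t,l)=t(u+\xi(l))$ belongs to $A$. The continuous map

$$l\longmapsto-\,t^{-1}Q\big(g(x(t,l))-Tx(t,l)\big)$$

tends to $0$ uniformly on $\rho B_L$ as $t\to0$. For small $t$, Brouwer's theorem gives a fixed point $l_t$, and $l_t\to0$.

Put $x_t=x(t,l_t)$. The fixed point equation says that $g(x_t)\in E$. Also $x_t/t\to u$ and $g(x_t)/t\to Tu\in\operatorname{int}_EK$. So $g(x_t)\in tK\subseteq K$ for small $t$, and $u\in LC(\Phi)$.

(b) We may take the compact set $C$ in (C) to be convex. There is a continuous map $\varphi$ from the open unit ball of $Z$ into $C$ with

$$Jz\in\varphi(z)+cK.\tag{3.4}$$

Taking a continuous selection in (3.1) and extending it homogeneously from a small sphere, we obtain $m>0$ and continuous maps $\alpha:Y\to X$ and $\beta:Y\to Y$ such that

$$T\alpha(y)-\beta(y)=y,\qquad 
\alpha(y)\in m\|y\|(A\cap B_X),\qquad 
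\beta(y)\in m\|y\|(K\cap B_Y).$$

Fix a ball about $0$ on which $g_0-T$ has Lipschitz constant $1/(2m)$. Let $u\in A\cap T^{-1}K$, and for small $t>0$ put

$$\eta=t^2+\sup\{\|r(x)\|\mid\|x\|\le(\|u\|+1)t\},\qquad 
s=\|g_0(tu)-tTu\|+\eta\max_{w\in C}\|w\|.$$

Both quantities are $o(t)$. Take $t$ so small that $2ms\le t$, $2t+c\eta\le1$, and $(\|u\|+1)tB_X$ lies in the chosen ball.

For $w\in C$ perform the Lyusternik iteration with $x_0=tu$, $k_0=tTu$ and

$$e_n=g_0(x_n)+\eta w-k_n,\qquad 
x_{n+1}=x_n+\alpha(-e_n),\qquad 
k_{n+1}=k_n+\beta(-e_n).$$

Then $e_{n+1}=(g_0-T)(x_{n+1})-(g_0-T)(x_n)$. By induction, $\|e_n\|\le2^{-n}s$ and $\|x_n-tu\|\le2ms$. The iterates converge uniformly in $w$. Their limits are continuous in $w$ and satisfy

$$x(w)\in tu+2ms(A\cap B_X)\subseteq A,\qquad 
g_0(x(w))+\eta w=k(w)\in2tK.$$

Since $\|r(x(w))\|<\eta$, the map $w\mapsto\varphi(r(x(w))/\eta)$ is a continuous self-map of $C$. By Schauder's theorem it has a fixed point $w$. For $x_t=x(w)$, (3.4) gives

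$$g(x_t)\in g_0(x_t)+\eta w+c\eta K\subseteq(2t+c\eta)K\subseteq K.$$

As $x_t=tu+o(t)$, we have $u\in LC(\Phi)$. Q.E.D.

Identity (3.2) is what the three hypotheses in [1] serve to establish. The next theorem shows when no such conclusion is available.

**Theorem 3.2** Let $A\ni0$ be arbitrary, and suppose that (V) fails. In each of the following cases there are a continuous linear $f$ and a map $g$ such that $0$ is a global solution of (1.1) and (1.2) has no solution.

(a) (R) fails. Then $g\in\mathcal G$ can be taken $C^\infty$ and Lipschitz.

(b) $(K,J)$ has an avoiding map $h$. Then $g$ can be taken in $\mathcal G_J$. This $g$ is differentiable everywhere if $h$ is $C^\infty$, and Lipschitz if $h$ is Lipschitz.

**Proof** Choose $f\in X^*\setminus M$, and put $\varepsilon(x)=f(x)^2/(1+f(x)^2)$. It suffices to arrange that $f$ vanishes on the feasible set.

(a) Choose $v\notin\operatorname{cone}(TA-K)$, and let $g(x)=Tx-\varepsilon(x)v$. A feasible $x$ satisfies $\varepsilon(x)v\in TA-K$, so $f(x)=0$.

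(b) Put $r(x)=h(Tx,\varepsilon(x))$ if $f(x)\ne0$, and $r(x)=0$ otherwise. Let $g=T+J\circ r$. Then $g(x)\notin K$ whenever $f(x)\ne0$. For every $x_0\in\ker f$,

$$\|r(x)\|\le c\|f\|^2\|x-x_0\|^2.$$

Hence $r$ is continuous on $X$ and has derivative $0$ at each point of $\ker f$. Off this hyperplane it is as smooth as $h$. If $h$ is Lipschitz, so is its extension by $0$ to $\varepsilon=0$, and therefore so is $r$. Q.E.D.

**Remark 3.1** Suppose that (F) fails, and let $S$ be any closed set with $0\in S\subseteq T^{-1}K$. Using Lemma 2.2 and $\varepsilon(x)=\operatorname{dist}(x,S)^2$ in the construction above, we get $g\in\mathcal G$ with $g^{-1}K=S$. In particular, $0$ can be the only feasible point, whatever $T$ may be.

## IV. MAIN RESULTS

**Theorem 4.1** Let $X$ and $Y$ be real Banach spaces, let $A\subseteq X$ and $K\subseteq Y$ be convex sets containing $0$, and let $T:X\to Y$ be bounded and linear. Consider the condition

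$$\text{(V) holds, or both (R) and (F) hold.}\tag{4.1}$$

(a) The multiplier rule holds for $\mathcal G$ if and only if (4.1) holds.

(b) Suppose $K$ satisfies (S), as it does when $K$ is closed and $Y$ is separable or reflexive. Then the rule holds for the everywhere differentiable members of $\mathcal G$ if and only if (4.1) holds.

(c) Suppose $Y$ is a Hilbert space and $K$ is closed. Then the rule holds for the everywhere differentiable Lipschitz members of $\mathcal G$ if and only if (4.1) holds.

In all three parts, (4.1) remains necessary when $A$ is an arbitrary set containing $0$.

**Proof** Under (V), $f'(0)\in M$ for every $f$. Under (R) and (F), Theorem 3.1(a) gives $f'(0)\in LP(A\cap g^{-1}K)=M$ at a local solution.

Suppose (4.1) fails. Then (V) fails, and so does (R) or (F). If (R) fails, apply Theorem 3.2(a). If (F) fails, apply Theorem 3.2(b) with $J=I$. The required avoiding map comes from Lemma 2.2 in part (a), from Lemmas 2.3 and 2.4 in part (b), and from Lemma 2.5 in part (c). Theorem 3.2 does not use convexity of $A$. Q.E.D.

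Condition (F) also decides when a rule of Fritz John type holds with no qualification.

**Corollary 4.1** For a convex set $K\ni0$ in a Banach space $Y$, the following are equivalent.

(i) $K$ satisfies (F).

(ii) For every $X$, every convex $A\ni0$ and every $T$ satisfying (R), the multiplier rule holds for $\mathcal G$.

(iii) For every $X$, convex $A\ni0$, $T$, $g\in\mathcal G$ and $f$ differentiable at $0$ such that $0$ solves (1.1) locally, there are $\lambda\ge0$ and $y^*\in-LP(K)$, not both zero, with $\lambda f'(0)+y^*T\in LP(A)$.

If $K$ satisfies (S), one may restrict (ii) and (iii) to everywhere differentiable $g$.

**Proof** Assume (i). Theorem 4.1 gives (ii), and it gives (iii) when (R) holds. Suppose instead that the convex cone $D=\operatorname{cone}(TA-K)$ differs from $Y$. We need a nonzero $y^*\in Y^*$ that is nonpositive on $D$, for then (iii) holds with $\lambda=0$.

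Use $L$, $Q$ and $k_0$ from the proof of Theorem 3.1(a). If $QD\ne L$, separate in the finite-dimensional space $L$. If $QD=L$, the map $\xi$ of (3.3) exists, and for small $y$,

$$y-k_0=T\xi(Qy)-\big(k_0+T\xi(Qy)-y\big)\in D,$$

because the bracket lies in $K$. So $D$ has an interior point, and separation again applies.

Now assume that (i) fails. Take $A=X=R\times Y$, $T(s,y)=y$ and $f(s,y)=s$. Then (R) holds and $f\notin M$. The construction in Theorem 3.2(b), with Lemma 2.2, makes $0$ a solution. Under (S), Lemmas 2.3 and 2.4 make $g$ everywhere differentiable. But $\lambda f+y^*T=0$ forces $\lambda=0$ and $y^*=0$. So (ii) and (iii) both fail. Q.E.D.

We turn to constraints for which (F) may fail, but part of $g$ is strictly differentiable.

**Theorem 4.2** Let $A$ and $K$ be closed convex sets containing $0$.

(a) If (R) and (C) hold, the multiplier rule holds for $\mathcal G_J$.

(b) In each of the following settings, the rule holds for $\mathcal G_J$ if and only if (V) holds, or (R) holds together with the stated condition.

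1. $Y=Y_1\times Y_2$, $K=K_1\times K_2$, and $J$ is the inclusion of $Y_2$. *Condition:* $K_2$ satisfies (F) in $Y_2$.
2. $K$ is a subspace, with quotient map $\pi:Y\to Y/K$. *Condition:* $\pi J$ is compact.
3. $Y=L^p(0,1)$, $K$ is its nonnegative cone, and $J$ is the inclusion of $L^q(0,1)$, where $1\le p<\infty$ and $p\le q\le\infty$. *Condition:* $q=\infty$.

**Proof** Part (a) follows from Theorem 3.1(b). The map in Theorem 3.2(a) belongs to every class $\mathcal G_J$, so (R) is necessary unless (V) holds. By (a) and Theorem 3.2(b), it remains to show in each setting that the stated condition implies (C), and that its failure yields an avoiding map.

*Setting 1.* Suppose $K_2$ satisfies (F). Let $P$ be a bounded projection of $Y_2$ onto the span of $K_2$, and let $k_0$ be a relative interior point of $K_2$. For large $c$ and all $z\in B_{Y_2}$,

$$z=c\,(k_0+Pz/c)+(z-Pz-ck_0).$$

The first term lies in $cK_2$, and the second ranges over a bounded finite-dimensional set. This is (C). If $K_2$ fails (F), apply Lemma 2.2 to the second coordinate.

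*Setting 2.* By the Bartle–Graves theorem (see [21]), a quotient map of Banach spaces has a continuous right inverse. If $\pi J$ is compact, lifting the closure of $\pi J(B_Z)$ by such an inverse gives (C).

Otherwise choose a separable closed subspace $Z_0\subseteq Z$ on which $\pi J$ is not compact. Let $W$ be the closure of $\pi JZ_0$, and let $J_0:Z_0\to W$ be the restriction of $\pi J$. The adjoint $J_0^*$ is not compact, so some bounded sequence in $W^*$ has uniformly separated images under it. As $W$ is separable, a subsequence converges weak\*. Its consecutive differences form a null sequence for $\{0\}\subseteq W$ to which Lemma 2.4 applies. Let $h_0$ be the resulting avoiding map for $(\{0\},J_0)$.

The Bartle–Graves theorem also gives a continuous retraction $P_W$ of $Y/K$ onto $W$. Put $h(y,\varepsilon)=h_0(P_W\pi y,\varepsilon)$. If $y+Jh(y,\varepsilon)\in K$, then $\pi y\in W$, and so $\pi y+J_0h_0(\pi y,\varepsilon)=0$. This is impossible, so $h$ is an avoiding map.

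*Setting 3.* If $q=\infty$, then $J(B_Z)\subseteq K-\mathbf 1$, which is (C). Let $q<\infty$. For $0<\delta\le\frac12$ and real $\nu\ge1$, let $S(\delta,\nu)$ be the set of $s\in(0,1)$ for which the fractional part of $\nu s$ is at most $\delta$. Its measure lies between $\delta$ and $2\delta$. Its indicator depends continuously on $(\delta,\nu)$ in the norm of $L^q$.

Given $(y,\varepsilon)$, put $b=1+\|y\|_1$ and $\delta=\min\{\frac12,(\varepsilon/b)^q\}$. We claim that each point $(y_0,\varepsilon_0)$ has a neighborhood on which

$$\frac1{|S(\delta,\nu)|}\int_{S(\delta,\nu)}y<b\tag{4.2}$$

for all $\nu$ beyond a fixed threshold.

To see this, let $\delta_0$ be the value of $\delta$ at that point. Choose a Lipschitz function $\phi$ and a neighborhood on which $\delta>\delta_0/2$ and $\|y-\phi\|_1<\delta_0/8$. There the averages of $y$ and $\phi$ over $S(\delta,\nu)$ differ by at most $\frac14$, and $\int\phi\le\|y\|_1+\frac18$. By Riemann sums, the average of $\phi$ tends to $\int\phi$ as $\nu\to\infty$, uniformly for $\delta>\delta_0/2$. This proves the claim.

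Combining the local thresholds by a partition of unity gives a continuous function $\nu(y,\varepsilon)\ge1$ for which (4.2) holds everywhere. Put

$$h(y,\varepsilon)=-b\,\mathbf 1_{S(\delta,\nu(y,\varepsilon))}.$$

This map is continuous into $L^q$, and $\|h\|_q\le b(2\delta)^{1/q}\le2\varepsilon$. By (4.2), $y+h(y,\varepsilon)$ has a negative average over $S(\delta,\nu)$, so it is not in $K$. Q.E.D.

**Remark 4.1** In Setting 1, $\mathcal G_J$ consists of the maps in $\mathcal G$ whose first component is strictly differentiable at $0$. Taking $Y_2=\{0\}$ recovers the rule of [4, 5]. Taking $Y_1=\{0\}$ and $Y_2$ finite-dimensional recovers the qualified form of Halkin's rule for continuous constraints.

**Remark 4.2** We have not determined the criterion for everywhere differentiable $g$ when $K$ fails (S). For such $K$, (4.1) is sufficient, but its necessity is proved only for the full class $\mathcal G$. Nor do we claim that (C) is necessary for every pair $(K,J)$.

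## FOOTNOTES

¹ All derivatives are Fréchet derivatives.

² That is, the Lipschitz constant of $g_0-T$ on $\rho B_X$ tends to $0$ as $\rho\to0$.
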